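\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Xsi}{X_{\mathtt{si}}}
\newcommand{\Xso}{X_{\mathtt{so}}}
\newcommand{\Csi}{C_{\mathtt{si}}}
\newcommand{\Cso}{C_{\mathtt{so}}}
\newcommand{\Ball}{\mathbb{B}(\tilde{\theta},\ell)}
\newcommand{\wt}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Hybrid Robust Coreset Theorem for Continuous-and-Bounded Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
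A robust coreset is a small weighted summary of a dataset that preserves the training loss after the $z$ most expensive points are discarded. Wang, Guo and Ding (NeurIPS 2021) proposed a hybrid construction for {\em continuous-and-bounded learning}, which joins an ordinary coreset of the suspected inliers to a $\delta$-sample of the suspected outliers. We give a short proof of their main theorem. It replaces their four-part decomposition and case analysis by one observation: forcing all the discarded weight to come from the suspected outliers changes the loss by at most $2z\alpha\ell$, where $\alpha$ is the Lipschitz constant and $\ell$ is the radius of the parameter region. We also show that the $\delta$-sample has to be chosen with some care. The stated lower bound can fail for a plain uniform sample, but it holds in a stronger form, with the same parameters, once a little weight is moved to the most expensive point. Finally, the same observation shows that one weighted point is enough to represent all the outliers.
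\end{abstract}

\section{Introduction}

When a dataset is too large to train on repeatedly, one can train on a \textbf{coreset}, {\em i.e.,} a small weighted subset on which every candidate solution has nearly the same loss as on the whole input~\cite{FL11}. If the data contain outliers, the natural objective is the trimmed loss, which ignores the $z$ most expensive points~\cite{RL87}. This objective is harder to summarize, because the ignored points change with the solution, and they may also differ between the input and its summary.

Early constructions used uniform sampling and allowed an error in the number of outliers~\cite{FL11,HJLW18}. Ding and Wang~\cite{DW20} treated clustering and linear regression with the solution confined to a local region. Wang, Guo and Ding~\cite{WGD21} then gave a general method for Lipschitz losses over a ball, the {\em continuous-and-bounded (CnB)} learning problems. Their \textbf{hybrid framework} ranks the points by their cost at the center of the ball, samples the expensive ones, and passes the others to an arbitrary ordinary coreset algorithm. Their main result~\cite[Theorem~2]{WGD21} says that the union is a robust coreset. Later work obtained robust coresets over unrestricted solution spaces for clustering~\cite{HJLW23,JL25,FHY25} and for losses of bounded total sensitivity~\cite{ILWW25}. Those results rest on different assumptions, and we know of no later proof of the hybrid theorem.

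The analysis in~\cite{WGD21} follows the discarded points explicitly. For each solution it cuts both the input and the coreset into four parts (suspected or real, inlier or outlier). It proves a five-item claim about these parts and three further lemmas, with cases according to which parts are empty. A separate theorem on samples is proved by replicating the points and comparing order statistics. These steps give the upper bound, and the lower bound is asserted by analogy.

\subsection{Our Contributions}

We give a \textbf{proof of both bounds from a single lemma}. Let $\tau$ be the cost that separates the suspected inliers from the suspected outliers at the center of the ball. Anywhere in the ball, the costs of the two groups can overlap only in $[\tau-\alpha\ell,\tau+\alpha\ell]$. Hence, up to an error of $2z\alpha\ell$, we may trim the suspected outliers alone (Lemma~\ref{lem:split}), and the two groups can then be approximated separately. We never need to know which points are the real outliers. Nor do we need to bound $\tau$, since it does not occur in the error. The only result we use without proof is the standard VC bound on the size of a random sample.

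Writing out the lower bound reveals a \textbf{necessary correction}. The framework asks for a $\delta$-sample of the suspected outliers, but the theorem is false for an arbitrary $\delta$-sample, and even for a uniformly random one (Appendix~\ref{app:counter}). We therefore specify which $\delta$-sample to take. With this choice the theorem holds with the original partition, black box and value of $\delta$, and its lower bound has no error in the number of outliers (Theorem~\ref{thm:main}). As a by-product, the lemma gives a robust coreset that consists of an ordinary coreset and \textbf{one more point} (Theorem~\ref{thm:one}).

Several ingredients come from earlier work. The hybrid framework and its parameters are those of~\cite{WGD21}. The integral formula~\eqref{eq:int} for the trimmed loss is standard. Huang {\em et al.}~\cite[Fact~3.9]{HJLW23} use it to analyze samples for robust clustering, and they trace similar uses to~\cite{HJLW18} and other work. Tolerating an error of order $\eps\cdot\mathrm{OPT}/z$ per outlier is also the basis of the black-box reductions of Jiang and Lou~\cite{JL25}. The closest relative of Theorem~\ref{thm:one} is due to Fang {\em et al.}~\cite{FHY25}, who compress the $z$ outermost points of a geometric median instance by uniform sampling.

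\section{Preliminaries}

We keep the notation of~\cite{WGD21}. The input $X$ consists of $n$ points of unit weight (repetitions are allowed), and $z\in\mathbb{Z}^+$ is the number of outliers. A point $x$ has cost $f(\theta,x)\ge 0$ at a parameter $\theta\in\mathcal{P}$. A {\em weighted subset} $A$ of $X$ gives arbitrary non-negative weights $w(x)$ to some points of $X$. It has $|A|$ points, total weight $\wt{A}$, and loss $f(\theta,A)=\sum_{x\in A}w(x)f(\theta,x)$.

For real $t\geq 0$, the {\em trimmed loss} $f_t(\theta,A)$ is the smallest loss left after weight $t$ is removed from $A$, where a point may be removed in part. The minimum is attained by removing the most expensive weight first. We set $f_t(\theta,A)=0$ for $t\ge\wt{A}$. Note that $f_t$ is non-increasing in $t$.

\begin{definition}[CnB learning~\cite{WGD21}]
A learning problem is CnB with parameters $(\alpha,\ell,\tilde\theta)$ if $\theta$ ranges over the ball $\Ball\subseteq\mathcal{P}$ and $f(\cdot,x)$ is $\alpha$-Lipschitz for each $x\in X$.
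\end{definition}

Put $\xi=\alpha\ell$. We use the CnB property only through the inequality
\begin{equation}\label{eq:drift}
|f(\theta,x)-f(\tilde\theta,x)|\le\xi\qquad\text{for all }x\in X,\ \theta\in\Ball.
\end{equation}
So our proofs also cover the Lipschitz gradient and Lipschitz Hessian variants of~\cite{WGD21}, with the corresponding value of $\xi$.

\begin{definition}[coreset and robust coreset]
Let $\eps\in(0,1)$ and $\beta\in[0,1)$. A weighted subset $C$ of $Y\subseteq X$ is an $\eps$-coreset of $Y$ if $|f(\theta,C)-f(\theta,Y)|\le\eps f(\theta,Y)$ for all $\theta\in\Ball$. A weighted subset $C$ of $X$ is a $(\beta,\eps)$-robust coreset of $X$ if
\[
(1-\eps)f_{(1+\beta)z}(\theta,X)\le f_z(\theta,C)\le(1+\eps)f_{(1-\beta)z}(\theta,X)\qquad\text{for all }\theta\in\Ball.
\]
\end{definition}

As in the proof in~\cite{WGD21}, an ordinary coreset consists of points of the set it summarizes. We do not require it to preserve the total weight.

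\textbf{Outline.} Section~\ref{sec:sample} derives what we need about samples, and Section~\ref{sec:hybrid} proves the main theorem. Section~\ref{sec:one} and Appendix~\ref{app:counter} contain the one-point construction and the counterexample. The main proof depends on neither of them.

\section{Analysis of the Robust Coreset Framework}

Whenever $\theta$ is fixed, we abbreviate $f(\theta,A)$ and $f_t(\theta,A)$ to $f(A)$ and $f_t(A)$. We write $N_A(r)$ for the total weight of the points $x\in A$ with $f(\theta,x)>r$, and $a_+$ for $\max\{a,0\}$.

\subsection{Sampling for General Losses}\label{sec:sample}

After the most expensive weight $t$ is removed from $A$, the weight that still costs more than $r$ is $(N_A(r)-t)_+$. Since every cost $c\geq 0$ equals $\int_0^\infty\mathbf{1}[c>r]\,dr$, we get
\begin{equation}\label{eq:int}
f_t(A)=\int_0^\infty\big(N_A(r)-t\big)_+\,dr.
\end{equation}

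\begin{definition}[$\delta$-sample]
The $f$-induced ranges are the sets $\{x: f(\theta,x)\le r\}$ with $\theta\in\mathcal{P}$ and $r\geq0$, and $\mathtt{vcdim}$ is their VC dimension. A weighted subset $S$ of $Y\subseteq X$ is a $\delta$-sample of $Y$ if $\wt{S}=|Y|$ and $\big|\wt{S\cap R}-|Y\cap R|\big|\le\delta|Y|$ for every range $R$.
\end{definition}

By~\cite{LLS01}, $O\big(\delta^{-2}(\mathtt{vcdim}+\log\frac1\eta)\big)$ independent uniform draws from $Y$, with equal weights summing to $|Y|$, form a $\delta$-sample with probability at least $1-\eta$. We merge repeated draws by adding their weights.

A $\delta$-sample satisfies $|N_S(r)-N_Y(r)|\le\delta|Y|$ for all $r\geq 0$. Substituting this into~\eqref{eq:int} gives
\begin{equation}\label{eq:sample}
f_{z+\delta|Y|}(Y)\le f_z(S)\le f_{z-\delta|Y|}(Y)\qquad\text{whenever }\delta|Y|\le z,
\end{equation}
which is Theorem~1 of~\cite{WGD21}.

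\subsection{The Hybrid Framework}\label{sec:hybrid}

Following~\cite{WGD21}, let
\[
F=\inf_{\theta\in\Ball}f_z(\theta,X),\qquad
\eps_0=\min\Big\{\frac{\eps}{16},\ \frac{\eps F}{16(n-z)\xi}\Big\},\qquad
\tilde z=\Big(1+\frac1{\eps_0}\Big)z.
\]
The framework selects the $\tilde z$ most expensive points, so it presupposes $\tilde z\le n$, and so do we (Remark~\ref{rem:size} covers the other case). This condition reads $z\le\eps_0(n-z)$, and therefore
\begin{equation}\label{eq:small}
2z\xi\le\frac\eps8 F\le\frac\eps8 f_z(\theta,X)\qquad\text{for all }\theta\in\Ball.
\end{equation}

It costs nothing to leave the number of suspected outliers free. Fix an integer $m$ with $2z/\eps\le m\le n$, and put $\delta=\beta z/m$. The choice in~\cite{WGD21} is $m=\tilde z$ (rounded up if necessary), which corresponds to $\delta=\frac{\beta\eps_0}{1+\eps_0}$. The ``suspected outliers'' $\Xso$ are the $m$ points with the largest values of $f(\tilde\theta,x)$, with ties broken arbitrarily, and $x^*\in\Xso$ is a point with the largest value of all. The ``suspected inliers'' are $\Xsi=X\setminus\Xso$. \textbf{The construction} has two parts.

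\begin{quote}\em
Let $\Csi$ be any $\frac\eps4$-coreset of $\Xsi$. Draw a $\frac\delta4$-sample $S$ of $\Xso$, and put $\gamma=\delta/2$. Obtain $\Cso$ from $S$ by multiplying all weights by $1-\gamma$ and adding the freed weight $\gamma m$ to $x^*$. If $\beta=0$, take $\Cso=S=\Xso$. The output is $C=\Csi\cup\Cso$.
\end{quote}

The set $\Cso$ has total weight $m$, and its error on any range is at most $\delta m/4+\gamma m\le\delta m$. Thus it is a $\delta$-sample of $\Xso$, as the framework prescribes.

\begin{theorem}\label{thm:main}
For a CnB instance $(X,z)$, with probability at least $1-\eta$ the output satisfies
\[
(1-\eps)f_z(\theta,X)\le f_z(\theta,C)\le(1+\eps)f_{(1-\beta)z}(\theta,X)\qquad\text{for all }\theta\in\Ball.
\]
In particular, $C$ is a $(\beta,\eps)$-robust coreset. Its size is at most
\[
|\Csi|+\min\Big\{O\Big(\frac{m^2}{\beta^2z^2}\big(\mathtt{vcdim}+\log\frac1\eta\big)\Big),\ m\Big\}.
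\]
For $\beta=0$ there is no error in the number of outliers, and the size is $|\Csi|+m$. Here $m/z=O(1/\eps_0)$ for $m=\lceil\tilde z\rceil$, and $m/z=O(1/\eps)$ for $m=\lceil 2z/\eps\rceil$.
\end{theorem}

The following lemma says that it is almost optimal to trim only the suspected outliers. We will apply it to both $X$ and $C$.

\begin{lemma}\label{lem:split}
Let $A$ and $B$ be weighted subsets of $\Xsi$ and $\Xso$, respectively. For every $\theta\in\Ball$ and $0\le t\le\wt{B}$,
\[
f_t(A\cup B)\ \le\ f(A)+f_t(B)\ \le\ f_t(A\cup B)+2t\xi .
\]
\end{lemma}

\begin{proof}
For $a,b\ge0$ we have $a+(b-t)_+-(a+b-t)_+=\min\{a,(t-b)_+\}$. So by~\eqref{eq:int},
\[
f(A)+f_t(B)-f_t(A\cup B)=\int_0^\infty\min\big\{N_A(r),\,(t-N_B(r))_+\big\}\,dr .
\]
Let $\tau=\min_{x\in\Xso}f(\tilde\theta,x)$. By~\eqref{eq:drift}, $N_A(r)=0$ for $r\ge\tau+\xi$, and $N_B(r)=\wt{B}\ge t$ for $r<\tau-\xi$. Hence the integrand, which lies in $[0,t]$, vanishes outside an interval of length $2\xi$.
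\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The size and the success probability follow from the sampling bound for $S$ and from $\Cso\subseteq\Xso$. Suppose that $S$ is a $\frac\delta4$-sample, and fix $\theta\in\Ball$.

\smallskip\noindent\textbf{Upper bound.} Since $\delta m=\beta z$,
\begin{align*}
f_z(C)&\le f(\Csi)+f_z(\Cso) &&\text{by Lemma~\ref{lem:split}}\\
&\le\big(1+\tfrac\eps4\big)\big(f(\Xsi)+f_{(1-\beta)z}(\Xso)\big) &&\text{by the choice of $\Csi$ and \eqref{eq:sample}}\\
&\le\big(1+\tfrac\eps4\big)\big(f_{(1-\beta)z}(X)+2z\xi\big) &&\text{by Lemma~\ref{lem:split}}\\
&\le(1+\eps)f_{(1-\beta)z}(X) &&\text{by \eqref{eq:small}.}
\end{align*}

\noindent\textbf{Lower bound.} Let $\rho=f(\theta,x^*)$. For $0\le r<\rho$, the weight added to $x^*$ makes up for the sampling error of $S$. Indeed, $\gamma(m-z)\ge\delta m/4$ because $m\ge 2z$, so
\[
N_{\Cso}(r)-z=(1-\gamma)\big(N_S(r)-z\big)+\gamma(m-z)\ge(1-\gamma)\big(N_{\Xso}(r)-z\big).
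\]
For $\rho\le r<\rho+2\xi$ we have $N_{\Cso}(r)\ge N_{\Xso}(r)-z$, since $\Cso$ is a $\delta$-sample. For $r\ge\rho+2\xi$ we have $N_{\Xso}(r)=0$, by~\eqref{eq:drift} and the choice of $x^*$. As $\gamma\le\eps/4$, formula~\eqref{eq:int} gives
\begin{equation}\label{eq:anchor}
f_z(\Cso)\ge\big(1-\tfrac\eps4\big)f_z(\Xso)-2z\xi .
\end{equation}
Consequently,
\begin{align*}
f_z(C)&\ge f(\Csi)+f_z(\Cso)-2z\xi &&\text{by Lemma~\ref{lem:split}}\\
&\ge\big(1-\tfrac\eps4\big)\big(f(\Xsi)+f_z(\Xso)\big)-4z\xi &&\text{by the choice of $\Csi$ and \eqref{eq:anchor}}\\
&\ge\big(1-\tfrac\eps4\big)f_z(X)-4z\xi &&\text{by Lemma~\ref{lem:split}}\\
&\ge(1-\eps)f_z(X) &&\text{by \eqref{eq:small}.}
\end{align*}
Finally, $f_z(X)\ge f_{(1+\beta)z}(X)$, so $C$ is a $(\beta,\eps)$-robust coreset.
\end{proof}

\begin{remark}[the size bound]\label{rem:size}
The size stated in~\cite[Theorem~2]{WGD21} is
\[
|\Csi|+\min\Big\{O\Big(\frac1{\beta^2\eps^2}\big(\mathtt{vcdim}+\log\frac1\eta\big)\Big),\ O\Big(\frac z{\eps_0}\Big)\Big\}.
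\]
Since their $\delta$ is $\Theta(\beta\eps_0)$, the first $O(\cdot)$ there hides a factor $(\eps/\eps_0)^2$. Theorem~\ref{thm:main} with $m=\lceil\tilde z\rceil$ gives the bound in this sense. With $m=\lceil2z/\eps\rceil$ it gives the bound with absolute constants, and with $O(z/\eps)$ in place of $O(z/\eps_0)$.

If $\tilde z>n$, one can regard every point as a suspected outlier. Then $X$ itself has $O(z/\eps_0)$ points, and any $(\beta z/\tilde z)$-sample of $X$ is a $(\beta,0)$-robust coreset by~\eqref{eq:sample}.
\end{remark}

\begin{remark}[arbitrary $\delta$-samples]\label{rem:plain}
The weight on $x^*$ was used only for~\eqref{eq:anchor}. So the upper bound holds for every $\delta$-sample $\Cso$, and using~\eqref{eq:sample} instead of~\eqref{eq:anchor} in the last chain gives
\[
f_z(C)\ge\big(1-\tfrac\eps4\big)f_{(1+\beta)z}(X)-2z\xi .
\]
Thus every $\delta$-sample yields a $(\beta,\eps)$-robust coreset if $F$ is replaced by $\inf_{\theta\in\Ball} f_{(1+\beta)z}(\theta,X)$ in the definition of $\eps_0$. With the original $F$, the error $2z\xi$ is small compared with $f_z(X)$, but it need not be small compared with $f_{(1+\beta)z}(X)$. Appendix~\ref{app:counter} turns this gap into a counterexample.
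\end{remark}

\subsection{Representing the Outliers by One Point}\label{sec:one}

The proof of Lemma~\ref{lem:split} does not use the lower bound on $m$. Taking $m=z$ removes the need for a sample altogether.

\begin{theorem}\label{thm:one}
Let $(X,z)$ be a CnB instance satisfying~\eqref{eq:small}, which is the case whenever $\tilde z\le n$. Partition $X$ with $m=z$, let $\Csi$ be any $\frac\eps4$-coreset of $\Xsi$, and let $\Cso$ be the single point $x^*$ with weight $z$. Then $C=\Csi\cup\Cso$ is a $(0,\eps)$-robust coreset of size $|\Csi|+1$. It is therefore a $(\beta,\eps)$-robust coreset for every $\beta\in[0,1)$.
\end{theorem}

\begin{proof}
Fix $\theta\in\Ball$. Both $\Xso$ and $\Cso$ have weight $z$, so $f_z(\Xso)=f_z(\Cso)=0$. Lemma~\ref{lem:split} becomes
\[
f_z(X)\le f(\Xsi)\le f_z(X)+2z\xi,\qquad f_z(C)\le f(\Csi)\le f_z(C)+2z\xi .
\]
Together with the choice of $\Csi$ and~\eqref{eq:small}, this gives
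\[
\big(1-\tfrac\eps4-\tfrac\eps8\big)f_z(X)\le f_z(C)\le\big(1+\tfrac\eps4\big)\big(1+\tfrac\eps8\big)f_z(X).\qedhere
\]
\end{proof}

\section{Conclusion}

The hybrid framework works because the costs of the suspected inliers and outliers overlap only in a window of width $2\alpha\ell$. This fact proves the main theorem of~\cite{WGD21} for a suitably chosen $\delta$-sample, and it shows that in the same regime robustness costs only one extra point. All our bounds rely on $z\alpha\ell=O(\eps F)$. It would be interesting to know which structure of the loss permits an equally simple reduction over larger parameter regions.

\appendix

\section{A Counterexample for Plain Uniform Sampling}\label{app:counter}

Here we use exactly the parameters of~\cite{WGD21}, namely $m=\tilde z$ and $\delta=\beta z/\tilde z$, and we move no weight to $x^*$.

\begin{claim}
Let $\eps=1/2$ and $\beta\in(0,1)$. For every integer $z\ge3/\beta$ there are a CnB instance with $\eps_0=1/32$, $\tilde z\le n$ and $\mathtt{vcdim}=O(1)$, and an error-free coreset $\Csi\subseteq\Xsi$ of total weight $|\Xsi|$, with the following properties.
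\begin{enumerate}
\item For some $\delta$-sample $\Cso$ of $\Xso$, the union $\Csi\cup\Cso$ is not a $(\beta,\eps)$-robust coreset.
\item There is an absolute constant $c>0$ such that, for each fixed $k\geq 1$ and all large $z$, the same failure occurs with probability at least $c$ when $\Cso$ consists of $k$ uniform draws from $\Xso$.
\end{enumerate}
\end{claim}

On these instances the sample size prescribed in~\cite{WGD21} does not depend on $z$. So for $\eta<c$, no choice of the hidden constant makes plain uniform sampling work for every black box.

\begin{proof}
Consider the regression loss $f(\theta,(a,b))=|a\theta-b|$ with $|a|\le1$, $\tilde\theta=0$ and $\alpha=\ell=1$. Each range is an intersection of two halfplanes, so $\mathtt{vcdim}=O(1)$. Let $X$ consist of the following $n=37z+2$ points.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
point & $p=(0,n)$ & $q=(0,\frac1{330z})$ & $u=(1,0)$ & $v=(\frac1{4z},0)$ & $o=(0,0)$\\
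\midrule
copies & $z+1$ & $32z-1$ & $1$ & $4z$ & $1$\\
cost & $n$ & $\frac1{330z}$ & $|\theta|$ & $\frac{|\theta|}{4z}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
A copy of $p$ survives the removal of any $z$ points, so $F\ge n$. Hence $\eps_0=1/32$ and $\tilde z=33z$, and $\Xso$ consists of the copies of $p$ and $q$. Let $\Csi$ give weight $2$ to $u$ and weight $4z$ to $o$. Then $f(\theta,\Csi)=2|\theta|=f(\theta,\Xsi)$ for all $\theta$.

Suppose that $\Cso$ gives the copies of $p$ total weight at most $z-2$, and take $\theta=1$. From $C=\Csi\cup\Cso$ we can remove all the weight on $p$ and $u$, so $f_z(1,C)\le 33z/(330z)=1/10$. In $X$, weight at least $2z$ remains on $v$ after any removal of weight $(1+\beta)z$. Therefore
\[
(1-\eps)f_{(1+\beta)z}(1,X)\ge\tfrac14>f_z(1,C),
\]
and $C$ is not a $(\beta,\eps)$-robust coreset.

For the first statement, let $\Cso$ give weight $z-2$ to $p$ and weight $32z+2$ to $q$. Its error on any range is at most $3\le\beta z=\delta\tilde z$, so it is a $\delta$-sample.

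For the second statement, the weight on $p$ is $33zK/k$, where $K\sim\mathrm{Bin}\big(k,\frac{z+1}{33z}\big)$. As $z\to\infty$, the probability that this weight is at most $z-2$ tends to $c_k=\Pr[\mathrm{Bin}(k,\frac1{33})<\frac k{33}]$. Every $c_k$ is positive, and $c_k\to1/2$ by the central limit theorem. So we can take $c=\frac12\inf_k c_k>0$.
\end{proof}

\end{document}
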